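# Polynomial Time Learning of All Unambiguous Linear Languages from Least Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every unambiguous linear language is exactly learnable in deterministic polynomial time from equivalence queries alone, if the teacher returns the least counterexample in the length-lexicographic order. Ibarra and Jiang obtained such a learner for deterministic finite automata. Our learner uses no membership queries, representative sample or structural information, and the target grammar need not be deterministic in any sense. Its hypotheses are linear grammars whose derivations are counted modulo 2, and it learns every grammar of this kind. Consequently, an unambiguous linear language can be predicted word by word, in order, with polynomially many mistakes in total. The main step attaches a polynomially bounded integer cost to a table of known quotients. If a new column does not raise the cost, its missing entry lies in a computable linear space of small dimension.

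**Keywords:** learning via queries, unambiguous linear language, least counterexample, ordered examples.

## 1 Introduction

Regular languages are polynomial time learnable from membership and equivalence queries [1], but not from equivalence queries alone [2]. Ibarra and Jiang [10] showed that equivalence queries suffice when counterexamples are least in the length-lexicographic order. Their bounds were improved in [4], and Porat and Feldman [15] studied the related problem of learning from ordered examples.

For linear languages, polynomial time learners have been built for subclasses. These include even linear languages [17], deterministic linear languages [9], and languages with a substitutability property [12]. Tajima and Kotani [16] learn strict deterministic linear languages from membership queries, equivalence queries and a representative sample. They point to unambiguity as an important property for learning, but their algorithm uses more: the language of each nonterminal is a quotient $u\backslash L/v$ of the target $L$. This fails for general unambiguous grammars, where one quotient can mix derivations which read the two ends of a word at different speeds.

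In this paper, we show that unambiguity alone is enough for learning from least counterexamples (Theorem 3). To our knowledge, this is the first polynomial time learner for the whole class in this model. As in the learning of unambiguous automata [3], the hypotheses are weighted. We do not settle the case of arbitrary counterexamples with membership queries.

Several tools have earlier sources. Our closures are analogues of algebraic extensions in free groups [14]. Measuring quotients by a rank over noncommuting variables goes back to Cohn [5], and skew fields were applied to multitape automata in [7]. Optimization over subspaces is done by the algorithm of [11].

## 2 Preliminaries

Let $\Sigma$ be an ordered alphabet of size $\sigma$. All polynomial bounds below are also polynomial in $\sigma$. Words are ordered first by length and then lexicographically. For a word set $U$, we write $U+u$ for $U\cup\{u\}$.

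Vector spaces are over $\mathbb F_2$. A *series* is a function $f:\Sigma^*\to\mathbb F_2$, and we identify a language with its characteristic series. Quotients are defined by
$$(u\backslash f)(w)=f(uw),\qquad (f/v)(w)=f(wv).$$
Left and right quotients commute, and $(ua)\backslash f=a\backslash(u\backslash f)$. The series $u\cdot f$ maps $uw$ to $f(w)$ and all other words to 0. For a space $X$, the span of all $x/a$ with $x\in X$ and $a\in\Sigma$ is denoted by $X/\Sigma$.

**Theorem 1 (Ivanyos, Qiao and Subrahmanyam [11, Corollary 1.7]).** *Given linear maps $B_1,\dots,B_k:D\to D'$ between finite dimensional spaces, a subspace $X\subseteq D$ maximizing $\dim X-\dim\sum_iB_iX$ can be found in deterministic polynomial time.*

The statement in [11] is for square matrices. Padding with zeros gives the form above.

## 3 Our Target Language

**Definition 1.** A *parity grammar* of dimension $n$ consists of $n\times n$ matrices $L_a,R_a$ for $a\in\Sigma$, a nonzero row vector $\iota$, and column vectors $F(w)$ for $|w|\le1$. We extend $F$ to all words by
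$$F(awb)=L_aF(wb)+R_bF(aw).\tag{1}$$
The grammar defines the series $\iota F$. The *size* of a series is the least dimension of a parity grammar defining it.

An unambiguous linear grammar can be converted in polynomial time, preserving unambiguity, to one with rules $A\to aB$, $A\to Ba$ and $A\to a$. Let $L_a$ and $R_a$ be the incidence matrices of the first two kinds of rules, and let $F(a)$ record the third kind. Then (1) counts derivations modulo 2. Membership of the empty word is recorded in $F(\varepsilon)$. Thus the size of an unambiguous linear language is polynomial in the length of its grammar.

Our targets are all series of finite size. Already the unambiguous linear languages properly include the strict deterministic ones of [16]. A strict deterministic grammar can be complemented after adding a sink, whereas the complement of an unambiguous linear language need not be context-free [13].

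We say that $g$ *has a rule over* a space $E$ if $g(awb)=l_a(wb)+r_b(aw)$ for all $a,b,w$, with some $l_a,r_b\in E$. This condition is linear in $g$. It holds if every $a\backslash g$ is in $E$, or if every $g/b$ is in $E$. A finite dimensional space spanned by series with rules over it gives a parity grammar for each of its members. From (1) we have
$$\begin{aligned}\bigl((ax)\backslash F-L_a(x\backslash F)\bigr)/b&=R_b\bigl((ax)\backslash F\bigr),\\ a\backslash\bigl(F/(vb)-R_b(F/v)\bigr)&=L_a\bigl(F/(vb)\bigr).\end{aligned}\tag{2}$$

A *program* is a sequence of series, called lines. Each line is an input, a linear combination of earlier lines, or the right quotient of an earlier line by a letter.

**Lemma 1.** *From parity grammars for the inputs, we can construct parity grammars in polynomial time for*

1. *linear combinations, $u\backslash f$ and $u\cdot f$;*
2. *the restriction of $f$ to the language of a $d$-state deterministic automaton, with the dimension multiplied by $d^2$;*
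3. *every line of a given program.*

*Proof.* For sums, take direct sums of grammars. For $u\backslash f$, use the coordinates of $x\backslash F$ for the suffixes $x$ of $u$. They have rules over their span by (2) and induction on $|x|$. For $u\cdot f$, add the series $x\cdot f$ for these suffixes.

For 2, restrict each coordinate of $F$ to the words leading from state $p$ to state $q$, for all $p,q$.

For 3, each line is a sum over the inputs $f$ of series $f/q=\sum_vq(v)f/v$. Here $q$ has finite support and is computed by a weighted automaton whose states are the lines. So the right quotients of $q$, together with the language $\mathbf 1=\{\varepsilon\}$, span a computable space of polynomial dimension. For $p$ in this space, put $p^+=p-p(\varepsilon)\mathbf 1$. By (2), the vector
$$F/p^+-\sum_bR_b\bigl(F/(p/b)\bigr)$$
has left quotients $L_a(F/p^+)$. By induction on the maximum word length in the support of $p$, the coordinates of all $F/p$ have rules over their span. □

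## 4 Queries and Ordered Learning

Let $f$ be the target. The learner has one type of query.

**Equivalence query.** The input is a parity grammar defining a series $h$. The answer is "yes" if $h=f$. Otherwise it is the least word $w$ with $h(w)\ne f(w)$.

Lemma 3 below shows that a teacher who has a grammar for $f$ can answer in polynomial time.

We also consider two settings without queries. In learning from *ordered examples* [15], all words are presented once, in increasing order. The learner predicts each label before it is shown.

In *identification from polynomial time and data* [8], a polynomial time algorithm receives a labelled sample and returns a hypothesis consistent with it. Every target must have a sample of polynomial total length such that the algorithm returns the target on each correctly labelled superset. Such a sample is called *characteristic*.

## 5 Pairs and Closures

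A *module* is a vector space $\mathcal M$ with a subspace $\mathcal M^\circ$ and linear maps $/a:\mathcal M^\circ\to\mathcal M$ for $a\in\Sigma$. A *morphism* is a linear map which preserves these subspaces and commutes with these maps. Series, and tuples of series, form modules with $\mathcal M^\circ=\mathcal M$. Left quotients are morphisms.

**Definition 2.** A *pair* $P=(S,T)$ consists of finite dimensional spaces $S\subseteq T$ with $S\subseteq\mathcal M^\circ$ and $S/\Sigma\subseteq T$. We also write $S(P)$ and $T(P)$. Its *dimension*, its *defect*, and its *cost* for $K>0$ are
$$\dim P=\dim T,\qquad\delta(P)=\dim T-\dim S,\qquad c_K(P)=K\delta(P)+\dim P.$$
The pair *contains* a space $G$ if $G\subseteq T$.

The defect counts the directions in which right quotients are not followed. For example, let $g$ be the language of palindromes. Any finite family of languages $gv$ lies in a pair of defect 1: span $S$ by the $gx$ for nonempty prefixes $x$ of the words $v$, and add $g$ to obtain $T$.

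Inclusions, sums, intersections and images of pairs are taken componentwise. For a morphism $\alpha$, the dimension formula gives
$$\delta(P+\alpha Y)+\delta(Y\cap\alpha^{-1}P)=\delta(P)+\delta(Y).\tag{3}$$
The same holds for dimension and cost. Taking $P=0$ shows that a morphism increases none of the three.

A subpair $Y\subseteq P$ *spans* $P$ if $T(P)=T(Y)+S(P)$. It is *pure* in $P$ if $S(Y)=T(Y)\cap S(P)$. A pure subpair has $\delta(Y)\le\delta(P)$, with equality exactly when it spans $P$.

Suppose $P=(S,T)$ contains $G$. Let $T_0$ be the least space containing $G$ with $(T_0\cap S)/\Sigma\subseteq T_0$. The pure subpair $(T_0\cap S,T_0)$ is the *core* of $G$ in $P$. A basis of $T_0$ is obtained from $G$ by a program which takes quotients only of members of $S$, nested at most $\dim T_0$ times.

**Definition 3.** A pair $Y$ containing $G$ is *tight over $G$* if no subpair containing $G$ has smaller defect. It is *$K$-minimal over $G$* if every proper subpair containing $G$ has greater cost $c_K$. A pair is *$K$-closed* if no larger pair has smaller cost $c_K$.

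A subpair of greater cost has greater defect. Hence a $K$-minimal pair is tight, and is $K'$-minimal for all $K'\ge K$.

**Lemma 2.** *Let $P$ contain $\alpha G$.*

1. *If $Y$ is tight over $G$, then $\delta(P+\alpha Y)\le\delta(P)$.*
2. *If $Y$ is $K$-minimal over $G$ and $P$ is $K$-closed, then $\alpha Y\subseteq P$.*

*Proof.* The subpair $Y\cap\alpha^{-1}P$ contains $G$, so (3) gives the first claim. In the second case, (3) shows that its cost is at most $c_K(Y)$. Thus it equals $Y$. □

By (3), the cheapest pairs containing $G$ are closed under intersection. The least of them is the *closure* $P_K(G)$. It is $K$-minimal over $G$ and $K$-closed. By Lemma 2 it is monotone in $G$ and in $K$. Comparison with $(0,G)$ bounds its defect by $\dim G$ and its cost by $(K+1)\dim G$.

**[Formal quotients.]** Fix a parity grammar of dimension $n$ for $f$. Let $\mathcal F$ be the direct sum of one copy of $\mathbb F_2^n$ for each word. Write $[u,\xi]$ for the row vector $\xi$ in copy $u$, and put
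$$e_u=[u,\iota],\qquad\langle ax,\xi\rangle=[ax,\xi]-[x,\xi L_a].$$
By triangularity, $\mathcal F$ is the direct sum of $[\varepsilon,\mathbb F_2^n]$ and the spaces $\langle u,\mathbb F_2^n\rangle$ for $u\ne\varepsilon$. Let $\mathcal F^\circ$ be the sum of the latter spaces, and define $\langle u,\xi\rangle/b=[u,\xi R_b]$. This makes $\mathcal F$ a module with $\dim\mathcal F/\mathcal F^\circ=n$ and $e_\varepsilon\notin\mathcal F^\circ$. Define
$$\lambda_a[u,\xi]=[ua,\xi],\qquad\varphi[u,\xi]=u\backslash(\xi F).$$
The map $\lambda_a$ is a morphism, and so is $\varphi$ by (2). Moreover, $\varphi(\lambda_at)=a\backslash\varphi(t)$ and $\varphi(e_u)=u\backslash f$.

For a finite word set $U$, let $e_U$ be the span of the $e_u$ with $u\in U$. Let $T$ be the sum of the copies indexed by $\varepsilon$ and by the suffixes of words in $U$. Then $Q(U)=(T\cap\mathcal F^\circ,T)$ is a pair containing $e_U$, with
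$$\delta(Q(U))=n,\qquad\dim Q(U)\le n\Bigl(1+\sum_{u\in U}|u|\Bigr).\tag{4}$$
For every pair $Y$ in $\mathcal F$, the subpair $Y\cap Q(U)$ is pure in $Y$, since $S(Y)\subseteq\mathcal F^\circ$.

**Lemma 3.** *A nonzero series of size at most $n$ is nonzero on a word of length at most $4n^3$. Given parity grammars, we can find in polynomial time the least word on which a series is nonzero, if there is one, and all linear relations among a list of series or tuples of series.*

*Proof.* Call a space $Z\subseteq\mathcal F$ *invariant* if $(Z\cap\mathcal F^\circ)/\Sigma\subseteq Z$. Let $Z(U)$ be the least invariant space containing $e_U$. It is computed as the core of $e_U$ in $Q(U)$.

Start with $U=\{\varepsilon\}$. Add a word of $U\Sigma$ whenever this enlarges the image of $Z(U)$ in $\mathcal F/\mathcal F^\circ$. We stop with at most $n$ words, each shorter than $n$. For each $u\in U\Sigma$ we now have
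$$Z(U+u)=Z(U)+\bigl(Z(U+u)\cap\mathcal F^\circ\bigr).$$
Let $Z^+$ be the sum of these spaces. Then $Z^+\cap\mathcal F^\circ$ is the sum of the spaces $Z(U+u)\cap\mathcal F^\circ$. Thus $Z^+$ is invariant and $Z^+=Z(U)+(Z^+\cap\mathcal F^\circ)$. Also $\lambda_aZ(U)\subseteq Z^+$, because $\lambda_a^{-1}Z^+$ is invariant and contains $e_U$.

Suppose all series in $\varphi Z^+$ vanish at $\varepsilon$. Each is a sum of a series whose left quotients by letters are in $\varphi Z^+$ and a series whose right quotients by letters are in $\varphi Z^+$. By induction on word length they all vanish everywhere, so $f=0$.

On the other hand, each series in $\varphi Z^+$ is a combination of series $x\backslash f/v$ with $|x|\le n$ and $|v|\le n(1+n(n+1))\le3n^3$. So they all vanish at $\varepsilon$ if $f$ vanishes up to length $4n^3$. This gives both the length bound and a polynomial time zero test.

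With Lemma 1, the test finds the least nonzero word by fixing its length and then its letters in turn. To find all relations, compute the relations valid on a set of test words and check a basis of them. If one fails, add a word on which it fails. Each addition lowers the dimension of the space of candidate relations. □

Let $r(U)$ be the least defect of a pair in $\mathcal F$ containing $e_U$. It is monotone in $U$ and at most $n$. By (3), there is a least pair $C(U)$ attaining it. By purity, $C(U)\cap Q(U)$ also attains it, so $C(U)\subseteq Q(U)$. Consequently,
$$C(U)\text{ is }K\text{-minimal over }e_U\text{ whenever }K>\dim Q(U).\tag{5}$$
Each $C(U)$ is $K$-closed, so $C$ is monotone by Lemma 2.

We say that $u$ *depends on* $U$ if $r(U+u)=r(U)$. In this case $C(U+u)$ is tight over $e_U$. Apply Lemma 2(1) with the identity and with $\lambda_a$. It shows that $u$ depends on every superset of $U$, and that $ua$ depends on $Ua$. By the first fact, adding any number of words which depend on $U$ leaves $r(U)$ unchanged. Hence dependence is transitive.

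**Lemma 4.** *Put $\ell=2n^3$ and $m=n(1+n\ell)$.*

1. *Build a set $U$ from $\emptyset$ by adding words $u$ of length at most $\ell$, one at a time. Then $C(U)$ spans $C(U+u)$ at all but at most $m$ steps.*
2. *There are $i<\ell$ and a set $U^*$ of at most $\ell$ words of length at most $i$, such that $C(U^*)$ spans $C(U^*+u)$ for every $u$ of length $i+1$.*

*Proof.* Consider sets $U_0\subseteq U_1\subseteq\cdots$ and a set $B$ with $r(B\cap U_j)=r(U_j)$ for all $j$. The pure subpair $D_j=C(U_j)\cap Q(B)$ has defect at least $r(U_j)$, so it spans $C(U_j)$. If $T(D_j)=T(D_{j-1})$, then $C(U_{j-1})$ spans $C(U_j)$. Hence spanning fails at no more than $\dim Q(B)$ steps.

For 1, let $B$ consist of the added words which raise $r$. There are at most $n$ of them, and transitivity gives the required equalities. Now use (4).

For 2, start with $B=\{\varepsilon\}$ and add words of $B\Sigma$ while they raise $r$. This gives at most $n$ words shorter than $n$, so $\dim Q(B)\le n^3$. If $u$ depends on $B$, then $ua$ depends on $Ba$ and hence on $B$. So every word depends on $B$.

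Start with $U^*=B$. For $i=n-1,n,\dots$, add one word of length $i+1$ for which spanning fails, and stop if there is none. By the first paragraph, at most $n^3$ words are added. □

**[Computing a closure.]** The formal quotients belong to a grammar which the learner does not know. Closures of actual series can be computed without that grammar.

**Lemma 5.** *Let $G$ be spanned by $d$ series, or tuples of series, given by parity grammars. For an integer $K\ge1$, we can compute $P_K(G)$ in time polynomial in $K$ and the input length. Its bases are lines of a program on the generators, of length polynomial in $K$ and $d$. The series are examined only through linear relations among the lines.*

*Proof.* Let $P=P_K(G)$, assume $d\ge1$, and put $\kappa=K-1/(d+1)$. A pair $Y$ minimizing $c_\kappa$ among those containing $G$ has defect at most $d$. Also
$$c_\kappa(Y)-c_\kappa(P)=c_K(Y)-c_K(P)-\frac{\delta(Y)-\delta(P)}{d+1}.$$
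This is positive if $c_K(Y)>c_K(P)$. If these costs are equal and $Y\ne P$, then $Y\supsetneq P$ has smaller defect, and it is again positive. So $P$ is the unique minimizer of
$$c(S,T)=(d+1)c_\kappa(S,T)=q\dim T-p\dim S,$$
where $p=K(d+1)-1$ and $q=p+d+1$. Note that $c(S,T)\ge\dim T$ and $c(P)\le c_0:=qd$.

A *chain* of length $h$ is a sequence of levels $(S_j,T_j)$, $1\le j\le h$, of finite dimensional spaces with $G+S_j\subseteq T_j$, and with $S_j/\Sigma\subseteq T_{j+1}$ for $j<h$. Its cost is $\sum_jc(S_j,T_j)$. Chains are closed under sum and intersection, and their cost satisfies (3) with $\alpha$ the identity.

*Step 1.* Given finite dimensional spaces $E_j$, we can find a cheapest chain with $S_j\subseteq E_j$. Put $E'_j=G+E_j+E_{j-1}/\Sigma$, with $E_0=0$. Apply Theorem 1 to
$$D=\bigoplus_jE_j^{\,p},\qquad D'=\bigoplus_j(E'_j/G)^q.$$
Use all maps which read one copy of some $E_j$ and do one of two things: write it into one copy of $E'_j/G$, or write its quotient by a letter into one copy of $E'_{j+1}/G$.

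For $X\subseteq D$, let $S_j$ be the sum of its projections to the copies of $E_j$. Then $X\subseteq\bigoplus S_j^{\,p}$, and both spaces have total image $\bigoplus(T_j/G)^q$, where $T_j=G+S_j+S_{j-1}/\Sigma$. So an optimal $X$ gives a cheapest chain. With one level mapped to itself, the same construction finds a cheapest pair containing $G$ with $S$ inside a given space.

*Step 2.* We find unrestricted cheapest chains by induction on the length. Let $A$ be cheapest of length $h$, and let $A'$ be cheapest of length $h+1$. Intersect the first $h$ levels of $A'$ with $A$. By (3) and the optimality of $A$, the cost does not increase. Next intersect both spaces of the last level with $G+S_h(A)/\Sigma$, or with $G$ if $h=0$. Again we have a chain of no greater cost.

Thus Step 1 applies with $E_j=S_j(A)$ for $j\le h$, and with this last space as $E_{h+1}$. A cheapest chain of length $h$ costs at most $hc_0$, so all dimensions remain polynomial.

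*Step 3.* Compute a cheapest chain $A$ of length $H=(2c_0+1)(c_0+1)+1$, and put $E=\sum_jS_j(A)$. We claim that $S(P)\subseteq E$. Then Step 1 finds $P$.

Suppose not. Consider the chains of length $H$ with $S_j\subseteq E\cap S(P)$ and $T_j\subseteq T(P)$. Intersecting every level of $A$ with $P$ gives one of cost at most $Hc(P)$, by (3). Let $Y$ be the least of the cheapest chains in this family. The chains
$$(Y_1\cap Y_2,\dots,Y_{H-1}\cap Y_H,Y_H),\qquad(Y_1,Y_1+Y_2,\dots,Y_{H-1}+Y_H)$$
belong to the family, and their costs add up to twice that of $Y$. Hence the first equals $Y$, which means $Y_1\subseteq\cdots\subseteq Y_H$.

At most $2c_0$ of these inclusions are strict. If $Y_j=Y_{j+1}$, then $Y_j$ is a pair containing $G$ and different from $P$. So $Y$ costs at least $(H-2c_0-1)(c(P)+1)>Hc(P)$, a contradiction. □

## 6 The Learning Algorithm

The algorithm has two constructions. The first rebuilds a small grammar from a sufficiently long known part of a series. The second predicts a block of unknown words from earlier blocks.

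**[Grammar construction.]** A space $X$ *absorbs* $G'$ into $P=(S,T)$ if $G'+X/\Sigma\subseteq T+X$. If $\dim X\le v$, we say that $G'$ is *$v$-absorbed*. Then $P+X:=(S+X,T+X)$ is a pair spanned by $P$, so its defect is at most $\delta(P)$. Absorption persists when $P$ grows, and absorbing spaces can be added together.

**Lemma 6.** *Let $K>M\ge v$ and $P=P_K(G)=P_{K+M}(G)$. Put $P'=P_K(G+G')$.*

1. *If $X$ absorbs $G'$ into $P$ and $\dim X\le v$, then $P+X$ is $K$-closed.*
2. *$G'$ is $v$-absorbed into $P$ if and only if $P$ spans $P'$ and $\dim P'\le\dim P+v$.*

*Proof.* For 1, a pair $Y\supseteq P+X$ of smaller cost would have $\delta(Y)\le\delta(P)-1$. But then $c_{K+M}(Y)\ge c_{K+M}(P)$ gives $c_K(Y)\ge c_K(P)+M\ge c_K(P+X)$.

For 2, let $X$ be as in 1. Lemma 2 gives $P\subseteq P'\subseteq P+X$, and hence the dimension bound. Since $P$ is $K$-closed and $v<K$, we have $\delta(P+X)=\delta(P)$. So the surjection $T/S\to(T+X)/(S+X)$ is injective, and $P$ is pure in $P'$. Also $c_K(P')\le c_K(P)+v$ gives $\delta(P')\le\delta(P)$. Thus $P$ spans $P'$. Conversely, take for $X$ a subspace of $S(P')$ complementary to $T$ in $T(P')$. □

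**Theorem 2.** *There are a polynomial $N_0$ and an algorithm REBUILD with the following property. Its input is $n$ and a parity grammar which agrees up to length $N_0(n)$ with a series $f$ of size at most $n$. In time polynomial in $n$ and the input length, it outputs a parity grammar for $f$ whose dimension is polynomial in $n$ alone.*

*Proof.* Suppose first that the input defines $f$ exactly. For the analysis, use the formal quotients of a grammar for $f$ of dimension $n$. Take $\ell,m$ from Lemma 4 and set
$$V=n(1+(m+1)\ell),\qquad V_1=\sigma mV,\qquad M=(\ell+\sigma m)\ell V_1.$$
Write $P_K(U)$ for the closure of the span of $\{u\backslash f\mid u\in U\}$. Call a word $u$ absorbed when $u\backslash f$ is absorbed. To *stabilize* means to raise $K$ by $M$ until $P_K(U)=P_{K+M}(U)$. Each raise enlarges the closure and therefore lowers its defect, so at most $|U|$ raises occur.

Start with $U=\{\varepsilon\}$ and $K=2M$, and stabilize. At the start of stage $i=0,\dots,\ell-1$, let $U_i=U$ and $P_i=P_K(U)$.

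1. If $P_i$ spans $P'=P_K(U_i\cup U_i\Sigma)$, stop.
2. Otherwise examine each $u\in U_i\Sigma$ in turn. If $u$ is not $V$-absorbed into $P_K(U)$, add it to $U$ and stabilize.

Lemmas 5 and 6 implement these tests.

*The set $U$ has at most $m$ words.* While $|U|\le m$, Lemma 2 and (5) give $\varphi C(U)\subseteq P_K(U)$. If $C(U)$ spans $C(U+u)$, then $\varphi S(C(U+u))$ absorbs $u$ and has dimension at most $V$. So spanning fails whenever a word is added. It also fails for the initial word $\varepsilon$. Lemma 4(1) gives the bound, and hence $K\le M(m^2+2)$.

*Every word of length at most $i$ is $iV_1$-absorbed into $P_i$.* This holds for $i=0$. After stage $i$, a space $X_i$ of dimension at most $V_1$ absorbs all of $U_i\Sigma$ into $P_{i+1}$. For the current $K$, the pair $P_{i+1}+X_i$ is $K$-closed, and $P_i$ is still $K$-minimal. Lemma 2 gives
$$a\backslash T(P_i)\subseteq T(P_{i+1})+X_i.$$
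Thus if $X$ absorbs $u$ into $P_i$, then $(a\backslash X)+X_i$ absorbs $ua$ into $P_{i+1}$.

*The procedure stops in step 1.* Suppose it reaches the stage $i$ of Lemma 4(2). A space $X$ of dimension at most $\ell^2V_1$ absorbs $U^*$ into $P_i$. By Lemmas 6 and 2, $\varphi C(U^*)\subseteq P_i+X$. So every word $u$ of length $i+1$ is $V$-absorbed into $P_i+X$, by $\varphi S(C(U^*+u))$. Every shorter word is $\ell V_1$-absorbed into $P_i$. Adding these spaces shows that all of $U_i\Sigma$ is jointly $M$-absorbed into $P_i$. By Lemma 6, step 1 succeeds.

When it stops, we have
$$T(P')=T(P_i)+S(P'),\qquad a\backslash T(P_i)\subseteq T(P'),\qquad S(P')/\Sigma\subseteq T(P').$$
The middle inclusion is Lemma 2(2). Thus $T(P')$ contains $f$ and is spanned by series with rules over it. We obtain a grammar of dimension at most $(K+1)(\sigma+1)m$.

Finally, the procedure uses only linear relations among lines of programs, and their values on words of length at most 1. These programs have length polynomial in $n$ and inputs $u\backslash f$ with $|u|\le\ell$. By Lemmas 1 and 3, a relation holds if and only if it holds up to a certain length polynomial in $n$. The values up to that length involve $f$ only up to a polynomial length $N_0(n)$. We can therefore compute them from the input grammar, restricting lengths by Lemma 1, and obtain the same run. □

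**[Candidates construction.]** Suppose the target $f$ has size at most $n$, and fix a length $N$. For $|z|\le N$, the *block* of $z$ is $z\Sigma^{N-|z|}$. Define $g_z(w)=f(zw)$ if $|zw|=N$, and $g_z(w)=0$ otherwise.

The set $\Sigma^N$, and any initial segment of the word order ending at length $N$, is recognized by a deterministic automaton with at most $3N+4$ states. By Lemma 1, the restrictions of $f$ to these sets have size at most $n'=n(3N+4)^2$. From now on, dependence refers to a fixed grammar for $g_\varepsilon$ of dimension at most $n'$, and
$$K=n'(1+(n'+1)N)+1.$$

Let $U$ be a set of words of length $|u|$, and let $W$ be a set of words of length $|x|$, where $|ux|\le N$. Form a table with rows
$$\mathbf g_v=(g_{vy})_{y\in W},\qquad v\in U+u.$$
Let $P=(S,T)$ be the closure $P_K$ of the span of all rows, and let $\mu(W)=c_K(P)$. Let $P_0$ be the core in $P$ of the span of the rows indexed by $U$. We want to fill in the entry $g_{ux}$ of a new column $x$.

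**Lemma 7.**

1. *If $|U|\le n'$ and $u$ depends on $U$, then $P_0$ spans $P$.*
2. *Suppose $P_0$ spans $P$. From grammars for the table and for $g_{vx}$, $v\in U$, we can compute in polynomial time a list $\mathcal C$ of parity grammars such that either $g_{ux}$ is in the span of $\mathcal C$ or $\mu(W+x)>\mu(W)$.*

*Proof.* For 1, the morphism $\alpha(t)=(y\backslash\varphi(t))_{y\in W}$ maps $e_v$ to $\mathbf g_v$. Put $C=C(U+u)$. By (5) and Lemma 2(2), $\alpha C\subseteq P$. So $P_0+\alpha C$ is a subpair of $P$ containing all rows. Since $P$ is tight over the rows and $C$ is tight over $e_U$,
$$\delta(P)\le\delta(P_0+\alpha C)\le\delta(P_0).$$
As $P_0$ is pure, it spans $P$.

For 2, suppose $\mu(W+x)\le\mu(W)$. Let $P^+$ be the closure for $W+x$, and let $\pi$ delete the new column. Lemma 2 gives $\pi P^+\subseteq P$. This subpair contains all rows, so
$$c_K(P)\le c_K(\pi P^+)\le c_K(P^+)\le c_K(P).$$
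Hence $\pi P^+=P$, and $\pi$ is injective on $T(P^+)$. Invert it and take the new coordinate. We obtain a linear map $\psi$ from $T$ to series with
$$\psi(\mathbf g_v)=g_{vx}\quad(v\in U+u),\qquad\psi(s/a)=\psi(s)/a\quad(s\in S).$$

The learner can compute $\psi$ on $T(P_0)$. It takes the program which produces the core from the rows $\mathbf g_v$, $v\in U$, and runs it on the known series $g_{vx}$.

Since $P_0$ spans $P$, we can choose $s_1,\dots,s_d\in S$ forming a basis of a complement of $T(P_0)$ in $T$. Compute the expressions
$$s_i/a=t_{ia}+\sum_j\gamma_{ija}s_j,\qquad\mathbf g_u=t+\sum_i\beta_is_i,$$
with $t,t_{ia}\in T(P_0)$. The series $h_i=\psi(s_i)$ satisfy
$$h_i(wa)=\psi(t_{ia})(w)+\sum_j\gamma_{ija}h_j(w).\tag{6}$$
A solution of (6) is determined by the $d$ bits $h_i(\varepsilon)$ and depends affinely on them. Equation (6) also supplies rules, and hence a parity grammar, for each solution.

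Let $\mathcal C$ consist of the series $\psi(t)+\sum_i\beta_ih_i$ obtained when these bits form the zero vector or a unit vector. Its span contains $g_{ux}$. The construction of $\mathcal C$ uses only the given data, so it can be carried out whether or not the cost rises. □

**[Hypothesis construction.]** The learner treats the lengths $N=0,1,\dots$ in turn, and treats blocks in increasing order. It keeps a grammar for the restriction $f_0$ of $f$ to the words preceding the current block.

The procedure TRY$(z,\mathcal C)$ first restricts the series in $\mathcal C$ to length $N-|z|$. Then it repeats the following steps.

1. Choose $h$ in their span so that $z\cdot h$ is correct on all counterexamples recorded in this call. If there is none, report failure.
2. Ask an equivalence query for $f_0+z\cdot h$. On "yes", output this grammar and halt.
3. If the counterexample lies in the block of $z$, record it. Its label is the opposite of the hypothesis value. Otherwise set $f_0:=\mathrm{REBUILD}(n',f_0+z\cdot h)$ and report success.

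The hypothesis is correct before the block. Hence the least counterexample lies in the block exactly when $h\ne g_z$. Each recorded counterexample shrinks the affine space of admissible choices. So TRY asks at most $|\mathcal C|+1$ queries, and it cannot fail if $g_z$ is in the span of $\mathcal C$.

Fig. 1 gives the algorithm for a known bound $n$. An abort terminates all running calls of INNER.

```
procedure INNER(u, x)
  if |ux| = N then TRY(ux, {1}) and return;
  compute P and P_0 for the rows U[|u|] + u and the columns W[|x|];
  if P_0 does not span P then abort;
  compute the list C of Lemma 7;
  if TRY(ux, C) fails then
    for each letter a in increasing order do INNER(u, xa);
    add x to W[|x|];
  endif

procedure OUTER(u)
  save f_0;  make every W[j] empty;
  INNER(u, ε);
  if it was aborted then
    restore f_0;
    for each letter a in increasing order do OUTER(ua);
    add u to U[|u|];
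  endif

INPUT: a bound n;   OUTPUT: a parity grammar for the target;
begin
  f_0 := 0;
  for N := 0 to N_0(n) do
    make every U[i] empty;  OUTER(ε);
  end
  ask an equivalence query for REBUILD(n, f_0), and output it on "yes";
end.
```

**Fig. 1.** The exact learning algorithm with least counterexamples. Here `1` is the language $\{\varepsilon\}$.

**Lemma 8.** *If the target has size at most $n$, the algorithm in Fig. 1 outputs a grammar for it in time polynomial in $n$.*

*Proof.* By induction on the calls, every call of OUTER, and every call of INNER which is not aborted, extends $f_0$ correctly over its block. The blocks of $v\in U[|u|]$, and of $uy$ for $y\in W[|x|]$, precede the block of $ux$. So all inputs needed in Lemma 7 can be obtained from $f_0$ by Lemma 1.

Fix $N$. Suppose OUTER$(u)$ sees an abort, and let $i=|u|$. Inductively $|U[i]|=r(U[i])\le n'$. By Lemma 7(1), $u$ does not depend on $U[i]$. The recursive calls change only sets of greater index, so adding $u$ raises $r(U[i])$. The increase is exactly one, since adjoining one vector to $T$ raises a defect by at most one. Thus there are at most $Nn'$ aborts, and at most $1+\sigma Nn'$ calls of OUTER.

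Now fix a call OUTER$(u)$. If TRY fails in INNER$(u,x)$, then Lemma 7(2) shows that adding $x$ raises $\mu(W[|x|])$. Again the recursive calls do not change this set. The cost is a nonnegative integer bounded by $(K+1)(n'+1)$. Allowing one unfinished call of each depth at an abort, there are at most $N((K+1)(n'+1)+1)$ failures. Each causes at most $\sigma$ further calls.

So the number of calls is polynomial. By Theorem 2, the dimension of the stored grammar for $f_0$ is polynomial in $n'$, regardless of the number of earlier calls. Hence each call takes polynomial time outside its recursive calls. Counterexamples have polynomial length by Lemma 3. After the last phase, $f_0$ agrees with $f$ up to length $N_0(n)$, and Theorem 2 gives a grammar for $f$. □

We can now prove the main theorem.

**Theorem 3.** *Parity grammars, and in particular all unambiguous linear grammars, are exactly learnable from equivalence queries with least counterexamples. The learner is deterministic, uses parity grammars as hypotheses, and runs in time polynomial in the length of the target grammar.*

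*Proof.* Run Fig. 1 with $n=1,2,\dots$. Abandon a run if a step cannot be carried out, if it exceeds the time bound of Lemma 8, or if it ends without "yes". An output is made only after "yes", so it is correct. The run succeeds at the latest when $n$ is the size of the target. □

**Theorem 4.** *A language of size $n$ can be learned from ordered examples with the total number of mistakes, the total update time and the stored state all polynomial in $n$. Each prediction takes time polynomial in $n$ and the length of the word.*

*Proof.* Simulate the learner of Theorem 3. Just after a mistake, the labels of all words seen so far are given by the last predicting hypothesis, corrected at one word. By Lemmas 1 and 3, we can find the least seen word on which the next query is wrong. If it exists, return it to the learner. Otherwise predict with the queried grammar until a mistake occurs, and return that word. In both cases the answer is the least counterexample. So there are at most as many mistakes as queries. □

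The simulation of queries by examples, as in [6], also gives teachability. Tajima and Kotani [16] left this topic for future work.

**Theorem 5.** *Unambiguous linear grammars are identifiable from polynomial time and data, with parity grammars as hypotheses.*

*Proof.* Let $t(n)$ be an increasing polynomial bounding the time in Theorem 3. Given a sample of total length $s$, simulate that learner for $t(s)$ steps. Answer each query by the least misclassified word of the sample, or by "yes" if there is none. If time runs out, output a grammar for the finite set of positive examples.

For a target of size $n$, take the labelled counterexamples of the true run and one labelled word of length $n$. On every correctly labelled superset, the simulation reproduces the true run and finishes in time. □

## 7 Conclusions

We have proved that least counterexamples suffice to learn all unambiguous linear languages in polynomial time. No choice between left and right rules is supplied to the learner. It is made by the closure, which gives left rules to $T(P_i)$ and right rules to a complement of it. Unambiguity cannot simply be dropped from our bounds. Equivalence of general linear grammars is undecidable, so even the length of their least counterexamples has no computable bound.

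The polynomial in Theorem 3 has large degree, and the output need not be an unambiguous grammar. The main remaining question is whether membership queries and arbitrary counterexamples also suffice. Our closures combine exponentially many values of the target, and the order on counterexamples is what guarantees that these values are already correct. Another question is whether Lemma 7 extends to grammars with a bounded number of turns.
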